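# Sharp Rates for Stationarity in Sample Average Approximations of Uncertain Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Phelps, Royset and Gong showed that sample average approximations of an optimal control problem with random parameters are consistent in the sense of Polak. We determine how close to zero Polak's optimality function $\theta$ can be brought with $M$ independent samples. The constraints are compact and convex, the data are Lipschitz uniformly in the parameter, and the dynamics need not be control-affine. If the derivatives of the data share a modulus of continuity $\varpi$, the sample average approximates $\sqrt{-\theta}$ uniformly with error $O(M^{-1/2}+\varpi(M^{-1/2}))$. This order is attained in the worst case, even at sample minimizers. We then introduce a staged approximation. If $\varpi(s)=O(\log^{-2}(1/s))$, in particular for Hölder derivatives, it returns a control with $-\theta=O(1/M)$ and optimality gap $O(M^{-1/2})$. Both orders are minimax optimal in $M$. Without differentiability they hold up to logarithmic factors, with stationarity measured at a point within $O(1/M)$ of the output. The staged subproblems must be solved to near global optimality, so the results concern sample size and not running time.

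## I. INTRODUCTION

This paper concerns the choice of one open-loop control for a nonlinear system whose dynamics and cost depend on a random parameter. The objective is the expected cost, and the usual numerical approach replaces it by an average over $M$ independent samples. Since the problem is nonconvex, a computed control is judged by its stationarity as well as its cost. Following Polak [3], we measure stationarity by an optimality function $\theta\le0$. In the absence of constraints, $-2\theta$ is the squared norm of the gradient.

Phelps, Royset and Gong [1, Theorem 2] proved that the sample objectives and optimality functions almost surely form a consistent approximation; see [2] for uncertain dynamics. Their theorem gives no rate. Later quantitative results rest on control-affine structure. Melnikov and Milz [4] obtain the rate $M^{-1/2}$ for optimal values and a criticality measure, assuming Lipschitz derivatives and a strongly convex control cost. Javeed and Milz [5] prove a functional central limit theorem for the objective without regularization. Aronna, Machado and Sierra Fonseca [6] obtain limit laws for Tikhonov-regularized minimizers. Outside control, uniform convergence of gradients of smooth models is studied in [7] and graphical convergence of subdifferentials in [8], while [9] shows that uniform laws for subdifferentials can fail. We know of no rate for the optimality function when the dynamics are not control-affine or the derivatives are not Lipschitz.

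We treat such problems under compact convex constraints and uniform Lipschitz bounds, with no regularization and an arbitrary parameter space. Our upper bounds are nonasymptotic and hold with high probability.

1. If the derivatives of the data have modulus of continuity $\varpi$, the conclusion of [1] holds uniformly over all admissible controls, with error $O(M^{-1/2}+\varpi(M^{-1/2}))$ for $\sqrt{-\theta}$ (Theorem 1). The second term cannot be removed, even for convex problems of the form considered in [1] (Theorem 4). With $\alpha$-Hölder derivatives, for example, $-\theta$ can be of order $M^{-\alpha}$ at every sample minimizer.
2. If $\varpi(s)=O(\log^{-2}(1/s))$, a sequence of sample average problems on shrinking balls, each solved to near global optimality, gives $-\theta=O(1/M)$ with $M$ samples in total (Theorem 2). No sample-based method achieves a better worst-case order in $M$ (Theorem 4). This is our main result.
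3. For merely Lipschitz data, with $\theta$ defined through Clarke's derivative, the staged approximation comes within distance $\delta$ of a point with $-\theta\le\varepsilon^2$ using $O(\varepsilon^{-2})$ samples times a power of $\log(1/\delta)$ (Theorem 3). The ordinary approximation can need order $\varepsilon^{-2}\delta^{-2}$ samples (Theorem 4).

Several ingredients come from other work. Staged regularization for making gradients small is due to Allen-Zhu [10]. Foster et al. [11] combined it with sample averages and obtained the sample size $\varepsilon^{-2}\log^3(1/\varepsilon)$ for smooth convex problems. We use Ekeland's principle in place of convexity. To remove the logarithms we use a recursive gradient correction as in [12], with decreasing batch sizes as in multilevel Monte Carlo [13]. Propagating a complexity bound along a flow is an idea from the theory of residual networks [14], [15], and localization by a quadratic offset appears in [16].

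Section II states the problem. Section III defines the approximations and bounds the local sampling error. Section IV treats optimality conditions, Section V proves the rates, and Section VI gives the examples that show their sharpness.

## II. FORMULATION OF THE UNCERTAIN CONTROL PROBLEM

Let $\Xi\subset\mathbb R^\ell$ and $U\subset\mathbb R^m$ be nonempty, compact and convex, with $m\ge1$, and put $d=\ell+m$. Fix $D\ge1$ such that $\Xi\times U$ lies in the ball of radius $D/2$ about the origin. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm of the Hilbert space $H_2=\mathbb R^\ell\times L^2([0,1];\mathbb R^m)$. The admissible set
$$H=\{\eta=(\xi,u)\in H_2:\ \xi\in\Xi,\ u(t)\in U\text{ a.e.}\}$$
is closed and convex, with diameter at most $D$. Let $H(\bar\eta,\rho)=\{\eta\in H:\|\eta-\bar\eta\|\le\rho\}$.

Let $(\Omega,\Sigma,P)$ be a probability space. For $\eta\in H_2$ and $\omega\in\Omega$, the state $x^\eta(t,\omega)\in\mathbb R^n$ solves
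$$\dot x=f(t,x,u(t),\omega),\qquad x(0)=x_0(\xi,\omega).$$

**Problem $B$:** minimize over $\eta\in H$ the functional
$$J(\eta)=\mathbb E^P[\Phi(\eta,\omega)],\qquad \Phi(\eta,\omega)=F(x^\eta(1,\omega),\omega).$$

Running costs are included by adding a state. By the *data maps* we mean $f(t,\cdot,\cdot,\omega)$, $x_0(\cdot,\omega)$ and $F(\cdot,\omega)$, for all $t$ and $\omega$. A *modulus* is a continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ that vanishes exactly at $0$. It satisfies $\varpi(as)\le\max(1,a)\varpi(s)$.

**Assumption 1.** The functions $f,x_0,F$ are jointly measurable. For some $L\ge1$, every data map is $L$-Lipschitz and has norm at most $L$ at the origin.

**Assumption 2.** There is a modulus $\varpi$ such that every data map $\phi$ is differentiable and $|\phi'(z)-\phi'(z')|\le\varpi(|z-z'|)$ for all $z,z'$.

**Assumption 3.** $\varpi(s)\le L\log^{-2}(e+1/s)$ for $0<s\le1$.

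Every Hölder modulus satisfies Assumption 3 for a suitable $L$. Throughout, $C$ denotes constants that depend only on $L$ and $D$, and $\tau\ge0$ is a confidence parameter. Under Assumption 1, Gronwall's inequality gives $|\Phi|\le C$ on $H$ and
$$|x^\eta(t,\omega)-x^{\eta'}(t,\omega)|\le\sqrt2Le^L\|\eta-\eta'\|.\tag{1}$$
Thus $\Phi(\cdot,\omega)$ is Lipschitz on $H_2$ with constant $L_0=\sqrt2L^2e^L$.

**Remark 1.** In [1], $\dot x=h(x,u)$, $x(0)=\xi$, and the cost is $G(\int_0^1r(x,u,t,\omega)\,dt)$. This is Problem $B$ with state $(x,z)$, $f=(h,r)$ and $F=G(z)$. The bounds on $h$ and $r$ in [1], which we read as uniform in $t$, hold on a compact set containing the trajectories from a neighborhood of $\Xi$. Since the flow is bi-Lipschitz, invariance of domain shows that this set contains a uniform tube around the admissible trajectories. A smooth cutoff therefore yields Assumptions 1 and 2, with $\varpi(s)$ a multiple of $s$ plus a modulus of continuity of $G'$ on a compact interval.

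## III. APPROXIMATION OF THE UNCERTAIN CONTROL PROBLEM

Let $\omega_1,\omega_2,\dots$ be independent with law $P$. Write $P_N\psi=N^{-1}\sum_{i\le N}\psi(\omega_i)$ and $P\psi=\mathbb E^P\psi$.

**Problem $B^M$:** minimize $J^M(\eta)=P_M\Phi(\eta,\cdot)$ over $\eta\in H$.

### A. Preliminary Results

For vectors $y_i^\lambda\in\mathbb R^k$, with $1\le i\le N$ and $\lambda$ in a finite set $T$, define the Gaussian width
$$w(y)=\mathbb E\max_{\lambda\in T}\frac1N\sum_{i=1}^N\langle g_i,y_i^\lambda\rangle ,$$
where the $g_i$ are independent standard Gaussian vectors. We use the following standard results.

**Proposition 1.**

i) (Sudakov–Fernique [17, Theorem 2.2.3].) If Gaussian vectors $X,Y\in\mathbb R^T$ have equal means and $\mathbb E(X_\lambda-X_{\lambda'})^2\le\mathbb E(Y_\lambda-Y_{\lambda'})^2$ for all $\lambda,\lambda'$, then $\mathbb E\max X\le\mathbb E\max Y$.

ii) (Symmetrization [18].) For bounded measurable $\psi^\lambda:\Omega\to\mathbb R$, we have $\mathbb E\max_\lambda(P_N-P)\psi^\lambda\le\sqrt{2\pi}\,\mathbb E\,w\big((\psi^\lambda(\omega_i))_{i,\lambda}\big)$.

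iii) (Bounded differences [19].) If changing one $\omega_i$ changes $Z(\omega_1,\dots,\omega_N)$ by at most $c/N$, then $\operatorname{Var}Z\le c^2/N$. Moreover, $Z\le\mathbb EZ+c\sqrt{\tau/(2N)}$ with probability at least $1-e^{-\tau}$.

iv) (Gaussian concentration [19].) A $c$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb E|Z-\mathbb EZ|^4\le16c^4$.

v) (Ekeland [20].) Let $\Psi$ be continuous and bounded below on $H$, and let $\Psi(\hat\eta)\le\inf_H\Psi+\kappa\rho$ with $\kappa,\rho>0$. Then some $\eta^*\in H(\hat\eta,\rho)$ satisfies $\Psi(\eta)\ge\Psi(\eta^*)-\kappa\|\eta-\eta^*\|$ for all $\eta\in H$.

The width is subadditive, also under integration and the formation of tuples. It is unchanged by a sign change or a shift independent of $\lambda$. If $y_i^\lambda$ does not depend on $i$ and lies in a ball of radius $R$ in $\mathbb R^k$, then $w(y)\le R\sqrt{k/N}$. Part i) gives the contraction rule
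$$|y_i^\lambda-y_i^{\lambda'}|\le\kappa|z_i^\lambda-z_i^{\lambda'}|\ \text{ for all }i,\lambda,\lambda'\quad\Longrightarrow\quad w(y)\le\kappa\,w(z).\tag{2}$$

All families below depend continuously on an index in a separable space. Their suprema are therefore measurable, and expectation bounds pass from finite subfamilies to the whole family by monotone convergence.

Write $\operatorname{osc}=\sup-\inf$. Suppose that $|\psi^\lambda|\le R$ and that every finite subfamily has width at most $W$ for every sample. By ii) and iii), with probability at least $1-e^{-\tau}$,
$$\operatorname{osc}_\lambda(P_N-P)\psi^\lambda\le\sqrt{8\pi}\,W+R\sqrt{8\tau/N}.\tag{3}$$

### B. The sampling error near a fixed control

The ball $H(\bar\eta,\rho)$ is in general not compact, and the values $u(t)$ of its members range over all of $U$ however small $\rho$ is. The next lemma nevertheless gives a bound proportional to $\rho$.

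**Lemma 1.** Let $\bar\eta=(\bar\xi,\bar u)\in H$, let $\rho,\kappa>0$, and let $T\subset H(\bar\eta,\rho)$ be finite. Suppose that bounded measurable functions $y_i^\eta,z_i^\eta$ on $[0,1]$ satisfy
$$|y_i^\eta(s)-y_i^{\eta'}(s)|^2\le\kappa^2\big(|z_i^\eta(s)-z_i^{\eta'}(s)|^2+|u^\eta(s)-u^{\eta'}(s)|^2\big).$$
Then, for $0\le t\le1$,
$$w\Big(\int_0^ty(s)\,ds\Big)\le\kappa\int_0^tw(z(s))\,ds+\kappa\rho\sqrt{m/N}.$$

*Proof.* Put $a^\eta=u^\eta-\bar u$ and let $\nu>0$. Since $\int_0^1|a^\eta|^2\le\rho^2$, the left side is at most
$$\nu\rho^2+\int_0^t\mathbb E\max_\eta\Big[\frac1N\sum_i\langle g_i,y_i^\eta(s)\rangle-\nu|a^\eta(s)|^2\Big]ds .$$
By Proposition 1(i), the expected maximum does not decrease if the bracket is replaced by
$$\frac\kappa N\sum_i\langle g_i',z_i^\eta(s)\rangle+\frac\kappa{\sqrt N}\langle g'',a^\eta(s)\rangle-\nu|a^\eta(s)|^2,$$
where $g_i',g''$ are independent standard Gaussian vectors. The last two terms sum to at most $\kappa^2|g''|^2/(4\nu N)$, whose mean is $\kappa^2m/(4\nu N)$. Choose $\nu=\kappa\sqrt{m/N}/(2\rho)$. ∎

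**Proposition 2.** Suppose that Assumption 1 holds, and fix $\bar\eta\in H$ and $\rho>0$. For every sample and every finite $T\subset H(\bar\eta,\rho)$, the states $x^\eta(t,\omega_i)$ satisfy
$$w(x(t))\le\sqrt2Le^L\rho\sqrt{d/N},\qquad 0\le t\le1.\tag{4}$$
Moreover, with probability at least $1-e^{-\tau}$,
$$\operatorname{osc}_{H(\bar\eta,\rho)}(J^N-J)\le6L_0\rho\sqrt{(d+\tau)/N}.\tag{5}$$

*Proof.* By (2), $w(x(0))\le L\rho\sqrt{\ell/N}$. Lemma 1, applied to the state equation, gives
$$w(x(t))\le L\rho\frac{\sqrt\ell+\sqrt m}{\sqrt N}+L\int_0^tw(x(s))\,ds .$$
Gronwall's inequality yields (4). By (2) again, the functions $\Phi(\eta,\cdot)-\Phi(\bar\eta,\cdot)$ have width at most $L_0\rho\sqrt{d/N}$. They are bounded by $L_0\rho$. Now (5) follows from (3), since $8\pi+8<36$. ∎

### C. The staged approximation

Fix a number of stages $K$, batch sizes $N_0,\dots,N_{K-1}$, tolerances $\varepsilon_0\ge\dots\ge\varepsilon_{K-1}>0$, and a deterministic point $\eta_0\in H$. Put
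$$\rho_k=2^{-k}D,\qquad\mu_k=5\sum_{j<k}\varepsilon_j,\qquad\bar\varepsilon=\sum_{k<K}\varepsilon_k .$$
Draw $K$ independent batches, and let $\bar J_k$ be the average of $\Phi$ over batch $k$. Let $\hat J_k=\bar J_k+\langle b_k,\cdot\rangle$, where the tilts $b_k\in H_2$ are specified in Section V. For $k=0,\dots,K-1$ we solve the following problem.

**Problem $B_k$:** find $\eta_{k+1}\in H(\eta_k,\rho_k)$ at which $\hat J_k+\mu_k\|\cdot-\eta_k\|$ is within $\varepsilon_k\rho_k$ of its infimum over $H(\eta_k,\rho_k)$.

Adding two scalar states, for the tilt and for the squared distance, makes this a standard optimal control problem. We require $\eta_{k+1}$ to be a measurable function of batches $0,\dots,k$. One may take the first qualifying member of a fixed countable dense subset of $H$.

The next lemma is deterministic. It shows that a sampling error close to a linear functional does little harm.

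**Lemma 2.** Suppose that Assumption 1 holds. Let $e_{-1}=0$, and suppose that $e_0,\dots,e_{K-1}\in H_2$ satisfy, for $0\le k<K$,
$$\|e_k-e_{k-1}\|\le\varepsilon_k,\qquad\operatorname{osc}_{H(\eta_k,\rho_k)}\big(\hat J_k-J-\langle e_k,\cdot\rangle\big)\le\varepsilon_k\rho_k.\tag{6}$$
Then $J(\eta_K)\le\inf_HJ+6D\bar\varepsilon$, and there is $\eta^*\in H(\eta_K,\rho_K)$ such that
$$J(\eta)\ge J(\eta^*)-6\bar\varepsilon\|\eta-\eta^*\|\qquad\text{for all }\eta\in H.\tag{7}$$

*Proof.* Let $J_k=J+\langle e_k,\cdot\rangle$ and $\Psi_k=J_k+\mu_k\|\cdot-\eta_k\|$. We prove by induction that
$$J_k(\eta)\ge J_k(\eta_{k+1})-\mu_k\|\eta-\eta_{k+1}\|-4\varepsilon_k\rho_{k+1}\qquad\text{for all }\eta\in H.\tag{8}$$
First, $\Psi_k$ has the same infimum over $H(\eta_k,\rho_k)$ as over $H$. For $k=0$ the two sets coincide. For $k\ge1$, inequality (8) at stage $k-1$ and the bound $\|e_k-e_{k-1}\|\le\varepsilon_{k-1}$ give
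$$\Psi_k(\eta)\ge\Psi_k(\eta_k)+4\varepsilon_{k-1}\big(\|\eta-\eta_k\|-\rho_k\big),$$
so no point outside the ball improves on its center.

By (6) and the choice of $\eta_{k+1}$, it follows that $\Psi_k(\eta_{k+1})\le\inf_H\Psi_k+2\varepsilon_k\rho_k$. Since $2\rho_k=4\rho_{k+1}$, the triangle inequality gives (8).

Now $\|e_{K-1}\|\le\bar\varepsilon$. By (8) at stage $K-1$, the function $\Psi=J+(\mu_{K-1}+\bar\varepsilon)\|\cdot-\eta_K\|$ satisfies
$$J(\eta_K)=\Psi(\eta_K)\le\inf_H\Psi+4\varepsilon_{K-1}\rho_K .$$
Because $\mu_{K-1}+\bar\varepsilon+4\varepsilon_{K-1}\le6\bar\varepsilon$, this proves the bound on $J(\eta_K)$. Proposition 1(v), with $\kappa=4\varepsilon_{K-1}$, and the triangle inequality give (7). ∎

## IV. OPTIMALITY CONDITIONS

Let $J^\circ$ be Clarke's generalized directional derivative [21] of the Lipschitz function $J$ on $H_2$. For $\eta\in H$ define
$$\theta(\eta)=\inf_{\eta'\in H}\Big\{J^\circ(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|^2\Big\},$$
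and define $\theta^M$ in the same way from $J^M$. The function $\theta$ is nonpositive and vanishes at local minimizers. It is upper semicontinuous, because $J^\circ$ is jointly upper semicontinuous. Hence it is an optimality function in the sense of [3]. Under Assumption 2, the next result gives $J^\circ(\eta;h)=\langle\nabla J(\eta),h\rangle$, so that $\theta$ is Polak's optimality function as used in [1].

**Proposition 3.** Suppose that Assumptions 1–2 hold. Then $\Phi(\cdot,\omega)$ is Fréchet differentiable on $H_2$, with
$$\nabla\Phi(\eta,\omega)=\big(x_0'(\xi,\omega)^\top p(0),\ f_u(\cdot,x^\eta,u,\omega)^\top p\big),$$
where $\dot p=-f_x(t,x^\eta,u,\omega)^\top p$ and $p(1)=\nabla F(x^\eta(1,\omega),\omega)$. The remainder
$$Q_{\bar\eta}(\eta,\omega)=\Phi(\eta,\omega)-\Phi(\bar\eta,\omega)-\langle\nabla\Phi(\bar\eta,\omega),\eta-\bar\eta\rangle$$
and the gradient satisfy, with $\rho=\|\eta-\bar\eta\|$,
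$$|Q_{\bar\eta}(\eta,\omega)|\le C\rho\,\varpi(\rho),\qquad\|\nabla\Phi(\eta,\omega)-\nabla\Phi(\bar\eta,\omega)\|\le C\varpi(\rho).\tag{9}$$
Consequently $\nabla J=\mathbb E^P\nabla\Phi$, and $J$ satisfies the same bounds.

*Proof.* See Appendix.

**Lemma 3.** Under Assumptions 1–2, for every $\eta\in H$,
$$\big|\sqrt{-2\theta^M(\eta)}-\sqrt{-2\theta(\eta)}\big|\le\|\nabla J^M(\eta)-\nabla J(\eta)\|.$$

*Proof.* Call the right side $\beta$. Let $h_*$ minimize $\langle\nabla J(\eta),h\rangle+\frac12\|h\|^2$ over $H-\eta$. By strong convexity, this function is at least $\theta(\eta)+\frac12\|h-h_*\|^2$ on $H-\eta$. Taking $h=0$ gives $\|h_*\|\le\sqrt{-2\theta(\eta)}$. Hence
$$\theta^M(\eta)\ge\inf_h\Big\{\theta(\eta)+\tfrac12\|h-h_*\|^2-\beta\|h-h_*\|-\beta\|h_*\|\Big\}\ge-\tfrac12\big(\sqrt{-2\theta(\eta)}+\beta\big)^2 .$$
Now exchange the roles of $J$ and $J^M$. ∎

We need two estimates of the sampling error. The first is global, and the second is centered at a point chosen before the sample is drawn.

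**Proposition 4.** Under Assumptions 1–2, with probability at least $1-e^{-\tau}$,
$$\sup_{\eta\in H}\|\nabla J^M(\eta)-\nabla J(\eta)\|\le C\Big(\varpi\big(\sqrt{d/M}\big)+\sqrt{(d+\tau)/M}\Big).$$

**Proposition 5.** Suppose that Assumptions 1–2 hold, and fix $\bar\eta\in H$ and $0<\rho\le D$. With probability at least $1-e^{-\tau}$,
$$\operatorname{osc}_{\eta\in H(\bar\eta,\rho)}(P_N-P)Q_{\bar\eta}(\eta,\cdot)\le C\rho\big(\varpi(\rho^{1/6})+\rho^{1/4}\big)\sqrt{(d+\tau)/N}.$$

Both proofs are in the Appendix.

## V. RATES OF APPROXIMATION OF PROBLEM $B$

We begin with the ordinary sample average approximation.

**Theorem 1.** Suppose that Assumptions 1–2 hold. With probability at least $1-e^{-\tau}$,
$$\sup_H|J^M-J|\le C\sqrt{\frac{d+\tau}M},\qquad\sup_H\big|\sqrt{-\theta^M}-\sqrt{-\theta}\big|\le C\bigg(\varpi\Big(\sqrt{\frac dM}\Big)+\sqrt{\frac{d+\tau}M}\bigg).$$
In particular, $J^M\to J$ and $\theta^M\to\theta$ uniformly on $H$ almost surely, and $\{J^M,\theta^M\}$ is almost surely a consistent approximation to $\{J,\theta\}$.

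*Proof.* The first bound follows from (5) with $\rho=D$ and Proposition 1(iii), applied to $\pm J^M$ at one point. The second follows from Lemma 3 and Proposition 4. Replacing $\tau$ by $\tau+\log4$ absorbs the union bound.

Taking $\tau=2\log M$ and using the Borel–Cantelli lemma gives almost sure uniform convergence. Since $J$ is continuous and $\theta$ is upper semicontinuous, this implies that $J^M$ epiconverges to $J$ and that $\limsup\theta^M(\eta_M)\le\theta(\eta)$ whenever $\eta_M\to\eta$. These are the two conditions for consistency. ∎

To remove the term involving $\varpi$, we tilt each staged objective so that its gradient agrees with that of its predecessor at the previous center:
$$b_0=0,\qquad b_k=b_{k-1}+\nabla\bar J_{k-1}(\eta_{k-1})-\nabla\bar J_k(\eta_{k-1}).\tag{10}$$
The following is the main result.

**Theorem 2.** Suppose that Assumptions 1–3 hold. Let $M\ge5$, $N=\lfloor M/5\rfloor$ and $1\le K\le N$. There is a constant $C_1$, depending only on $L$ and $D$, for which the staged approximation with tilts (10) and
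$$N_k=\big\lceil N(k+1)^{-4/3}\big\rceil,\qquad\varepsilon_k=C_1(k+1)^{-7/6}\sqrt{(d+\tau)/N}$$
uses at most $M$ samples and satisfies, with probability at least $1-e^{-\tau}$,
$$J(\eta_K)-\inf_HJ\le C\sqrt{\frac{d+\tau}M},\qquad-\theta(\eta_K)\le C\Big(\frac{d+\tau}M+\varpi(2^{-K})^2+2^{-K}\Big).$$
In particular, if $K\ge N^{1/4}$, then on the same event
$$-\theta(\eta_K)\le C\,\frac{d+\tau}M .$$

For a Hölder modulus, a number of stages of order $\log M$ already makes the last two terms $O(1/M)$.

*Proof.* Since $\sum_{k\ge0}(k+1)^{-4/3}\le4$, the scheme uses at most $4N+K\le M$ samples. We verify (6) for
$$e_k=\nabla\hat J_k(\eta_k)-\nabla J(\eta_k).$$
Let $\bar P_k$ denote the average over batch $k$. By (10), $\nabla\hat J_k(\eta_{k-1})=\nabla\hat J_{k-1}(\eta_{k-1})$. Therefore
$$e_k-e_{k-1}=(\bar P_k-P)V_k,$$
where $V_0=\nabla\Phi(\eta_0,\cdot)$ and $V_k=\nabla\Phi(\eta_k,\cdot)-\nabla\Phi(\eta_{k-1},\cdot)$ for $k\ge1$. Also, $\hat J_k-J-\langle e_k,\cdot\rangle$ differs by a constant from $(\bar P_k-P)Q_{\eta_k}$.

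Condition on the earlier batches, which determine $\eta_0,\dots,\eta_k$, and put $\tau_k=\tau+2\log(2k+4)$. We have $\|V_0\|\le L_0$. For $k\ge1$, (9) gives $\|V_k\|\le C\varpi(\rho_{k-1})$. By Assumption 3, $\|V_k\|\le C(k+1)^{-2}$ in all cases. Hence the mean of $\|(\bar P_k-P)V_k\|$ is at most $C(k+1)^{-2}N_k^{-1/2}$. Assumption 3 also gives
$$\varpi(\rho_k^{1/6})+\rho_k^{1/4}\le C(k+1)^{-2}.$$
By Proposition 1(iii) and Proposition 5, outside an event of probability $2e^{-\tau_k}$, both $\|e_k-e_{k-1}\|$ and $\rho_k^{-1}$ times the oscillation in (6) are at most
$$C(k+1)^{-2}\sqrt{\frac{d+\tau_k}{N_k}}\le C(k+1)^{-4/3}\sqrt{\log(k+2)}\sqrt{\frac{d+\tau}N}.$$
The constants here do not involve $C_1$, so the right side is at most $\varepsilon_k$ for a suitable $C_1$. The failure probabilities sum to less than $e^{-\tau}$.

On the remaining event Lemma 2 applies, and $\bar\varepsilon\le C\sqrt{(d+\tau)/M}$. This proves the bound on $J(\eta_K)$. By (7) and the convexity of $H$,
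$$\langle\nabla J(\eta^*),\eta-\eta^*\rangle\ge-6\bar\varepsilon\|\eta-\eta^*\|\qquad\text{for all }\eta\in H.$$
Put $\mu=6\bar\varepsilon+C\varpi(\rho_K)$. Using (9), $\|\nabla J\|\le L_0$ and $\|\eta^*-\eta_K\|\le\rho_K$, we obtain
$$\langle\nabla J(\eta_K),\eta-\eta_K\rangle\ge-\mu\|\eta-\eta_K\|-(\mu+L_0)\rho_K .$$
Thus $-\theta(\eta_K)\le\frac12\mu^2+(\mu+L_0)\rho_K\le\mu^2+C\rho_K$, which is the second bound. Finally, Assumption 3 gives $\varpi(2^{-K})^2+2^{-K}\le CK^{-4}$. ∎

Without the tilts, the scheme requires no derivatives.

**Theorem 3.** Suppose that only Assumption 1 holds. Let $1\le K\le M$, and take
$$b_k=0,\qquad N_k=N=\lfloor M/K\rfloor,\qquad\varepsilon_k=6L_0\sqrt{(d+\tau+\log K)/N}.$$
Put $\Gamma=K^3(d+\tau+\log K)/M$. With probability at least $1-e^{-\tau}$, we have $J(\eta_K)-\inf_HJ\le C\sqrt\Gamma$, and some $\eta^*\in H$ satisfies
$$\|\eta^*-\eta_K\|\le2^{-K}D,\qquad-\theta(\eta^*)\le C\Gamma .$$

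*Proof.* Apply (5) to each batch, conditionally on the earlier ones, with $\tau+\log K$ in place of $\tau$. With probability at least $1-e^{-\tau}$, this gives (6) with $e_k=0$ for all $k$. Lemma 2 applies with $\bar\varepsilon\le C\sqrt\Gamma$. By (7) and the convexity of $H$, $J^\circ(\eta^*;\eta-\eta^*)\ge-6\bar\varepsilon\|\eta-\eta^*\|$ for all $\eta\in H$. Hence $-\theta(\eta^*)\le18\bar\varepsilon^2$. ∎

With $K=\lceil\log_2M\rceil$ and $M\ge2$, the distance is at most $D/M$, and $\Gamma$ is $1/M$ up to logarithmic factors.

## VI. EXAMPLES SHOWING SHARPNESS

Throughout this section $\Xi=U=[-1,1]$, $L=2$ and $D=3$. The examples may depend on $M$, so the lower bounds are worst-case statements.

**Theorem 4.** Let $M\ge1$.

i) For every modulus with $\varpi(1)\le1$, there is a convex problem of the form in Remark 1 that satisfies Assumptions 1–2 and has the following property. With probability at least $1/2$, every minimizer $\eta$ of $J^M$ satisfies
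$$-\theta(\eta)\ge2^{-13}\,\varpi(M^{-1/2})^2 .$$

ii) For every integer $1\le q\le M$, there is a problem that satisfies Assumption 1 and has the following property. With probability at least $1-e^{-q/32}$, we have $-\theta=q/(32M)$ at all points of $H$ at distance less than $1/(4\sqrt q)$ from a minimizer of $J^M$.

iii) There are linear data and two laws $P_+,P_-$ with the following property. For any possibly randomized rule that selects $\hat\eta\in H$ from $M$ samples, under one of the two laws and with probability at least $1/3$,
$$J(\hat\eta)-\inf_HJ\ge\frac1{4\sqrt M},\qquad-\theta=\frac1{32M}\ \text{ on }H(\hat\eta,\tfrac12).$$

Parts i) and iii) match the bound on the optimality functions in Theorem 1, and part iii) matches Theorem 2. Part ii), with $q$ of order $\min(\delta^{-2},M)$, gives the sample size $\varepsilon^{-2}\delta^{-2}$ quoted in the introduction for small $\varepsilon$ and $\delta$.

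*Proof.* Let $\varsigma_1,\dots,\varsigma_q$ be the first $q$ Rademacher functions on $[0,1]$, and put
$$\varphi_j(t)=\sin^2(2^q\pi t)\,\varsigma_j(t),\qquad a_j(u)=\int_0^1u\varphi_j\,dt .$$
The $\varphi_j$ are continuously differentiable, orthogonal and bounded by one. Hence $\sum_ja_j(u)^2\le1$ for admissible $u$.

We will use the inequality
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2},\tag{11}$$
which follows from Hölder's inequality. Given a nonempty set $I\subset\{1,\dots,q\}$ and signs $\sigma_j$, let $S=\sum_{j\in I}\sigma_j\varsigma_j$ and $u=\operatorname{sign}S$. By symmetry and (11),
$$\sigma_ja_j(u)=\frac1{2|I|}\int_0^1|S|\,dt\ge\frac1{4\sqrt{|I|}}\qquad\text{for all }j\in I.\tag{12}$$

*Proof of i).* Let $q=128M$, $s=1/(4\sqrt M)$ and $\gamma=\varpi(s/2)/(4\varpi(1))$. Take $\Omega=\{0,\dots,q\}$, with $P(0)=1/2$ and $P(j)=1/(2q)$ for $j\ge1$. Let $h=0$ and
$$r(x,v,t,0)=2-\gamma x,\qquad r(x,v,t,j)=x-v\varphi_j(t),\qquad G(z)=\int_0^z\varpi(\min\{y_+,1\})\,dy .$$
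The function $G$ is convex and nonnegative, and $G'$ has modulus $\varpi$. On $H$,
$$\Phi(\eta,0)=G(2)-\gamma\varpi(1)\xi,\qquad\Phi(\eta,j)=G(\xi-a_j(u)).$$

With probability at least $1/2$ the sample contains $0$. Then $J^M$ is a constant, minus a positive multiple of $\xi$, plus nonnegative terms. At most $M$ indices $j\ge1$ are sampled, so by (12) some control makes all the nonnegative terms vanish at $\xi=s$. Every minimizer therefore has $\xi\ge s$.

For any admissible $u$, at most $4/s^2=q/2$ indices satisfy $a_j(u)>s/2$. So whenever $\xi\ge s$,
$$\partial_\xi J\ge\tfrac14\varpi(s/2)-\tfrac12\gamma\varpi(1)=\tfrac18\varpi(s/2)\ge\beta:=\tfrac1{64}\varpi(M^{-1/2}).$$
Decreasing $\xi$ by $\beta$ is feasible, which gives $\theta\le-\beta^2/2$.

*Proof of ii).* Let $\omega=(j,\sigma)$ be uniform on $\{1,\dots,q\}\times\{-1,1\}$, and put $\gamma=\frac14\sqrt{q/M}$. Take $x(0)=(\xi,0)$, $\dot x_1=0$, $\dot x_2=u\varphi_j$ and
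$$F(x,\omega)=\gamma|x_1|+\sigma\max\{-|x_1|,\min\{x_2,|x_1|\}\}.$$
Then $J=\gamma|\xi|$, so $\theta=-\gamma^2/2=-q/(32M)$ wherever $\xi\ne0$.

Let $S_j$ be the sum of the sampled signs that have index $j$, and put $Z=M^{-1}\sum_j|S_j|$. We have $J^M\ge(\gamma-Z)|\xi|$. By (12), equality is attained at $\xi=1/(4\sqrt q)$ for a suitable control. If $Z>\gamma$, every minimizer therefore has $|\xi|\ge1/(4\sqrt q)$.

Since $\mathbb ES_j^2=M/q$ and $\mathbb ES_j^4\le4(M/q)^2$, inequality (11) gives $\mathbb EZ\ge2\gamma$. One sample changes $Z$ by at most $2/M$. The bounded differences inequality then shows that $Z\le\gamma$ has probability at most $e^{-M\gamma^2/2}=e^{-q/32}$.

*Proof of iii).* Take $\Omega=\{-1,1\}$, $h=0$, $r=\omega x$ and $G(z)=z$. Let $\omega$ have mean $\pm\gamma$ under $P_\pm$, where $\gamma=1/(4\sqrt M)$. Then $J=\pm\gamma\xi$. The relative entropy between the laws of the two samples is
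$$M\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is less than $1/3$. Hence, for one choice of sign, $\pm\hat\xi\ge0$ has probability at least $1/3$ under $P_\pm$. On that event the optimality gap is at least $\gamma$, and $\theta=-\gamma^2/2$ throughout $H(\hat\eta,\frac12)$. ∎

## VII. CONCLUSIONS

For uniformly Lipschitz data whose derivatives share a modulus $\varpi$, the consistency theorem of [1] holds uniformly over all admissible controls. The sharp worst-case error for $\sqrt{-\theta}$ is of order $M^{-1/2}+\varpi(M^{-1/2})$. Under Assumption 3, a staged approximation removes the second term and attains the minimax order $-\theta=O(1/M)$, provided its subproblems are solved to near global optimality. For merely Lipschitz data, a logarithmic gap remains between Theorems 3 and 4.

## APPENDIX

We suppress $\omega$ where no confusion can arise.

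**Proof of Proposition 3.** Let $p$ be the adjoint state at $\bar\eta$, so that $|p|\le Le^L$. Put $\chi=x^\eta-x^{\bar\eta}$, $a=u-\bar u$ and $\zeta=\xi-\bar\xi$. For a data map $\phi$, with argument $\bar z$ along the trajectory of $\bar\eta$, define
$$R_\phi(k)=\phi(\bar z+k)-\phi(\bar z)-\phi'(\bar z)k .$$
This map is $2L$-Lipschitz everywhere and $\varpi(s)$-Lipschitz on $\{|k|\le s\}$.

We have $\frac d{dt}\langle p,\chi\rangle=\langle p,f_ua+R_f(\chi,a)\rangle$. Integrating, and using the stated formula for $\nabla\Phi$ in the definition of $Q$, gives
$$Q_{\bar\eta}(\eta)=R_F(\chi(1))+\langle p(0),R_{x_0}(\zeta)\rangle+\int_0^1\langle p(t),R_f(\chi(t),a(t))\rangle\,dt.\tag{13}$$
For $\rho=\|\eta-\bar\eta\|>0$,
$$|R_\phi(k)|\le|k|\varpi(|k|)\le\varpi(\rho)\big(|k|+|k|^2/\rho\big).$$
Together with (1), this proves the first bound in (9), and hence differentiability.

For the second bound, take $\|h\|=\rho$ and apply the first bound to each term in
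$$\langle\nabla\Phi(\eta)-\nabla\Phi(\bar\eta),h\rangle=Q_{\bar\eta}(\eta+h)-Q_{\bar\eta}(\eta)-Q_\eta(\eta+h).$$
Taking expectations proves the assertions about $J$. ∎

**Proof of Proposition 4.** Put $\delta=\sqrt{d/M}$ and $B=Le^L$. For a data map $\phi$, define the divided difference
$$\Delta\phi(z,k)=\frac{\phi(z+\delta k)-\phi(z)}\delta .$$
It is $L$-Lipschitz in $k$ and vanishes at $k=0$. For $|k|\le B$,
$$|\Delta\phi(z,k)-\phi'(z)k|\le B^2\varpi(\delta),\tag{14}$$
and its derivative in $z$ has norm at most $B\varpi(\delta)/\delta$. By (2), any finite families $z,k$ with $|k|\le B$ satisfy
$$w(\Delta\phi(z,k))\le\sqrt2\Big(B\frac{\varpi(\delta)}\delta\,w(z)+L\,w(k)\Big).\tag{15}$$
Here $\phi$ may depend on the sample index.

Fix $t\in[0,1]$. For $\lambda=(\eta,v,a)$, with $\eta\in H$, $v\in U$ and $a$ a unit vector in $\mathbb R^m$, let
$$\psi^\lambda=\langle p^\eta(t),f_u(t,x^\eta(t),v)a\rangle,\qquad Z_t=\sup_\lambda(P_M-P)\psi^\lambda .$$
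By the adjoint equation, $\psi^\lambda=\langle\nabla F(x^\eta(1)),y^0(1)\rangle$, where $y^0$ solves $\dot y^0=f_x(s,x^\eta,u)y^0$ on $[t,1]$ with $y^0(t)=f_u(t,x^\eta(t),v)a$.

Replace the derivatives by divided differences. That is, define $y$ on $[t,1]$ by
$$y(t)=\Delta f\big((x^\eta(t),v),(0,a)\big),\qquad\dot y(s)=\Delta f\big((x^\eta(s),u(s)),(y(s),0)\big),$$
where $f$ is evaluated at times $t$ and $s$ respectively. Put $\tilde\psi^\lambda=\Delta F(x^\eta(1),y(1))$. Both $|y|$ and $|y^0|$ are at most $B$. By (14) and Gronwall's inequality,
$$|\psi^\lambda-\tilde\psi^\lambda|\le C\varpi(\delta).$$

Take any sample and any finite set of indices $\lambda$. The widths of $u(s)$, $v$ and $a$ are at most $C\delta$. So is that of $x(s)$, by (4) with $\rho=D$. Thus (15) gives
$$w(y(s))\le C(\varpi(\delta)+\delta)+\sqrt2L\int_t^sw(y(s'))\,ds' .$$
Gronwall's inequality and one more application of (15) yield $w(\tilde\psi)\le C(\varpi(\delta)+\delta)$. Since $\mathbb E|g_i|\le1$ for scalar $g_i$, the same bound holds for $w(\psi)$. We also have $|\psi^\lambda|\le C$, so Proposition 1(ii) and (iii) give
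$$\mathbb EZ_t^2\le C(\varpi(\delta)+\delta)^2,$$
uniformly in $t$.

For the $\xi$-component, repeat the argument with $t=0$, a unit vector $a\in\mathbb R^\ell$, $\psi^\lambda=\langle p^\eta(0),x_0'(\xi)a\rangle$ and $y(0)=\Delta x_0(\xi,a)$. The resulting supremum $Z_*$ satisfies the same bound. By the gradient formula,
$$\sup_H\|\nabla J^M-\nabla J\|^2\le Z_*^2+\int_0^1Z_t^2\,dt .$$
So $\sup_H\|\nabla J^M-\nabla J\|$ has mean at most $C(\varpi(\delta)+\delta)$. One sample changes it by at most $2L_0/M$, and Proposition 1(iii) completes the proof. ∎

**Proof of Proposition 5.** Fix a sample and a finite set $T\subset H(\bar\eta,\rho)$. We may assume that $T$ contains $\bar\eta$. We bound the width of each term in (13), noting that $p$ does not depend on $\eta$.

Put $A=\rho^{1/6}$. By (1), $|\chi|$ and $|\zeta|$ are at most $C\rho\le CA$. By (2) and (4), the first two terms of (13) have width at most $C\varpi(A)\rho\sqrt{d/N}$.

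Let $\Pi$ be the projection onto the ball of radius $A$ about the origin in $\mathbb R^m$. Split the integrand in (13) as $y+c$, where
$$y=\langle p,R_f(\chi,\Pi a)\rangle,\qquad c=\langle p,R_f(\chi,a)-R_f(\chi,\Pi a)\rangle .$$
Lemma 1 applies to $y$ with $z=\chi$ and $\kappa=C\varpi(A)$. With (4), it gives
$$w\Big(\int_0^1y\,dt\Big)\le C\varpi(A)\rho\sqrt{d/N}.$$

The function $c$ is bounded by $C$, is $C$-Lipschitz in $(\chi,a)$, and vanishes when $|a(t)|\le A$. Let
$$Z(t)=\max_{\eta\in T}\frac1N\sum_ig_ic_i^\eta(t),$$
which is nonnegative because $\bar\eta\in T$. By (2) and (4), $\mathbb EZ(t)\le C\sqrt{d/N}$. As a function of the Gaussian variables, $Z(t)$ is $C/\sqrt N$-Lipschitz. Proposition 1(iv) therefore gives $\mathbb EZ(t)^4\le C(d/N)^2$.

For each $\eta$, the set $\{t:|a^\eta(t)|>A\}$ has measure at most $\rho^2/A^2=\rho^{5/3}$. Hölder's inequality on this set yields
$$w\Big(\int_0^1c\,dt\Big)\le\rho^{5/4}\,\mathbb E\Big(\int_0^1Z(t)^4dt\Big)^{1/4}\le C\rho^{5/4}\sqrt{d/N}.$$

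Adding the estimates gives $w(Q_{\bar\eta})\le C\rho(\varpi(A)+\rho^{1/4})\sqrt{d/N}$. By (9), $|Q_{\bar\eta}|\le C\rho\varpi(A)$ on $H(\bar\eta,\rho)$. The result now follows from (3). ∎
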